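# How Short Can Warm-Up Be? Near-Optimal Rates for Norm-Constrained Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riabinin et al. (2026) derived warm-up and decay for optimizers such as Muon on star-convex losses whose curvature is bounded by a function $\mathcal K$ of the suboptimality gap $\Delta$. Their guarantee is $\Delta^T\le 2D^2T^{-2}\sum_{t<T}\mathcal K(\Delta^t)$, where $D$ is an assumed bound on the distance from every iterate to the solution. We show that weight decay toward a moving anchor replaces $D^2$, up to an absolute constant, by the mean of the $T$ largest squared singular values of $x^\star-x^0$. The rate moves from $1/T$ to $1/T^2$ as these singular values decay. The method needs no bound on the iterates and no problem parameters, and it allows any continuous nondecreasing $\mathcal K$. We also prove a lower bound for all randomized first-order methods. For polynomially growing $\mathcal K$, wide layers and every spectrum satisfying a mild size condition, our bounds determine the oracle complexity up to one logarithmic factor.

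## 1 Introduction

We study the problem
$$f^\star=\min_{x\in\mathcal X}f(x),$$
where $\mathcal X$ is a product of matrix spaces, one for each layer of a model. Norm-constrained optimizers fix a norm $\|\cdot\|$ and move along the output of a linear minimization oracle (LMO):
$$x^{t+1}=x^t+\eta^t\operatorname{LMO}(g^t),\qquad \operatorname{LMO}(g)\in\arg\min_{\|q\|=1}\langle g,q\rangle. \tag{1}$$
Muon, sign descent and normalized gradient descent correspond to the spectral, $\ell_\infty$ and Euclidean norms.

Write $\Delta(x)=f(x)-f^\star$ and $\Delta^t=\Delta(x^t)$. Riabinin et al. (2026, Theorem 1) assume that $f$ is star-convex, that $\|x^t-x^\star\|\le D$ for all $t$, and that for all $x,y$
$$\|\nabla f(x)-\nabla f(y)\|_\star\le\mathcal K(\Delta(x))\|x-y\|,\qquad \mathcal K(s)=K_0+K_1s+K_\rho s^\rho. \tag{2}$$
For exact gradients and $\eta^t=\Delta^t/(D\mathcal K(\Delta^t))$, they prove
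$$\Delta^T\le\frac{2D^2}{T^2}\sum_{t<T}\mathcal K(\Delta^t). \tag{3}$$
When $\rho>1$, this learning rate first rises and then falls. Their analysis allots about $D^2K_\rho(\Delta^0)^{\rho-1}$ steps to the first phase and $D^2K_0/\varepsilon$ to the second. This leaves two questions.

*(i) Can an LMO-based method shorten both phases, with no bound on its iterates and no knowledge of $D$, $\mathcal K$ or $f^\star$?*

*(ii) How much of the slow initial phase is forced on every first-order method?*

Our contributions are as follows.

- We prove (3) with $2D^2$ replaced by $32D_T^2$ for a parameter-free method, under weaker assumptions (Theorem 1). The *effective distance* $D_T$ is at most $\|x^0-x^\star\|$ and tends to zero. For Muon, $D_T^2\le\frac1T\sum_{i\le T}\sigma_i^2$, where the $\sigma_i$ are the singular values of $x^\star-x^0$.
- When the parameters are known, we give an explicit randomized schedule with two oracle calls per step. For the profiles in (2), it has the same iteration complexity (Theorem 2).
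- We prove a lower bound that matches up to one logarithm, in both the curvature profile and the spectrum (Theorem 3 and Corollary 4). In particular, a cost polynomial in $\Delta^0$ is unavoidable when $\rho>1$.

## 2 Related Work

**LMO methods on star-convex losses.** Kovalev (2025) analyzes these methods under ordinary smoothness. Riabinin et al. (2026, Theorem 2) use weight decay to dispense with bounded iterates. Demidovich et al. (2026) obtain $\widetilde O(L\|x^0-x^\star\|^2/T)$ without knowing the distance, for a known smoothness constant $L$. These rates are of order $1/T$ up to logarithms and do not improve with the decay of the spectrum.

**Gap-dependent curvature.** Alimisis et al. (2025) and Liu et al. (2025) use local bounds of this kind to explain warm-up for gradient descent. For convex Euclidean problems with $K_\rho=0$ and initial distance $R$, Lobanov (2026) proves the accelerated complexity $O\big(R\sqrt{K_0/\varepsilon}+(1+R\sqrt{K_1})\log(\Delta^0/\varepsilon)\big)$. He also identifies $(K_1R^2)^{3/5}$ as the optimal gap-independent term. Vankov et al. (2025) and Rudomanov et al. (2026) treat the related convex $(L_0,L_1)$-smooth class. We allow star-convex losses, general norms and superlinear profiles.

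**Acceleration.** Our methods use the linear coupling of Allen-Zhu and Orecchia (2017). Searching for the coupling point comes from Nesterov et al. (2021), and using bisection for star-convex functions comes from Hinder et al. (2020). Lezane et al. (2024) extend the latter to non-Euclidean norms. LMO steps also appear in a linear coupling in AcceleGrad# (arXiv:2612.45328). The random coupling in Theorem 2 adapts continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023) and exponential step scaling (Zhang and Cutkosky, 2024). For constant $\mathcal K$, the $1/T^2$ rate in terms of the Frobenius distance is therefore known. Our analysis adds the dependence on the whole spectrum and on a general profile.

**Lower bounds.** Smoothed maxima give the classical lower bounds for smooth convex optimization (Guzmán and Nemirovski, 2015). Random embeddings extend chain arguments to randomized methods (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020). We use both tools. The new ingredient is a star-convex block that is hard at one prescribed loss level and respects the smaller curvature budget at all lower levels.

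## 3 Theoretical Analysis

### 3.1 Assumptions and Complexity Measures

We scale the norm so that $\|x\|\le\|x\|_F$, which already holds for the three optimizers above. The dual norm then satisfies $\|g\|_F\le\|g\|_\star$. An oracle call returns $f(x)$ and $\nabla f(x)$.

**Assumption 1.** The function $f$ is $C^1$ and has a minimizer $x^\star$ such that $\langle\nabla f(x),x-x^\star\rangle\ge\Delta(x)$ for all $x$.

For $C^1$ functions, this is equivalent to star-convexity about $x^\star$.

**Assumption 2.** There is a continuous nondecreasing function $\mathcal K$ on $[0,\infty)$, positive on $(0,\infty)$, such that for all $x$
$$\operatorname{lip}\nabla f(x):=\limsup_{y\to x}\frac{\|\nabla f(y)-\nabla f(x)\|_\star}{\|y-x\|}\le\mathcal K(\Delta(x)).$$

This is the local form of (2), and for $C^2$ functions it is a bound on the Hessian. It is strictly weaker than (2). Setting $x=x^\star$ in (2) forces the gradient to grow at most linearly, whereas $\cosh x$ satisfies Assumption 2 with $\mathcal K(s)=1+s$.

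**Curvature.** For $0<\varepsilon<\Delta^0$, put
$$M=\Big\lceil\log_2\frac{\Delta^0}{\varepsilon}\Big\rceil,\qquad s_k=2^{-k}\Delta^0,\qquad \mathcal J=\sum_{k=0}^{M-1}\frac{\mathcal K(s_k)}{s_k}.$$
We call $(s_k/2,s_k]$ *level $k$*. For the profile in (2) with $\rho>1$,
$$\mathcal J\le\frac{2K_0}{\varepsilon}+K_1M+\frac{K_\rho(\Delta^0)^{\rho-1}}{1-2^{1-\rho}}.$$
The recursion behind (3) reaches accuracy $\varepsilon$ in $O(D^2\mathcal J)$ steps.

**Distance.** Let $R=\|x^0-x^\star\|$ and $R_F=\|x^0-x^\star\|_F$. Define
$$D_T^2=\min_{w\in\mathcal X}\Big\{\|w-x^\star\|^2+\frac1T\|w-x^0\|_F^2\Big\}\le\min\Big\{R^2,\frac{R_F^2}{T}\Big\}.$$
This is a version of Peetre's $K$-functional from interpolation theory.

The *spectrum* $\sigma_1\ge\sigma_2\ge\cdots$ of $x^\star-x^0$ consists of its singular values over all layers for Muon, its absolute entries for sign descent, and its layer norms for layer-wise normalized descent. We pad the sequence with zeros. Appendix B shows that
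$$D_T^2\le\bar\sigma_T^2:=\frac1T\sum_{i=1}^T\sigma_i^2. \tag{4}$$
The complexity will be governed by
$$T_\star=\min\{T\in\mathbb N:\ T\ge\bar\sigma_T^2\mathcal J\}.$$

### 3.2 Deterministic Case without Problem Parameters

Each iteration decays the weights toward an anchor $z^t$, takes the step (1), and moves the anchor.

**Algorithm 1.** Take $x^0$ and any $\eta^{\rm init}>0$. Set $y^0=z^0=x^0$ and $A_{-1}=0$. For $t=0,1,\dots$:

1. *Weight decay.* Let $\tau^0=0$, and $\tau^t=\eta^0/(10t)$ for $t\ge1$. Find $x^t\in[y^t,z^t]$ with $f(x^t)\le f(y^t)$ that passes the test
$$\langle\nabla f(x),x-z^t\rangle\le\tau^t\|\nabla f(x)\|_\star. \tag{5}$$
Put $g^t=\nabla f(x^t)$.
2. *LMO step.* Find $\eta^t$ such that
$$f(x^t+\eta\operatorname{LMO}(g^t))\le f(x^t)-\tfrac12\eta\|g^t\|_\star \tag{6}$$
holds for $\eta=\eta^t$ and fails for $\eta=2\eta^t$. Put $y^{t+1}=x^t+\eta^t\operatorname{LMO}(g^t)$.
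3. *Anchor step.* Let $a_t>0$ solve $4a_t^2\|g^t\|_\star=(A_{t-1}+a_t)\eta^t$. Put $A_t=A_{t-1}+a_t$ and $z^{t+1}=z^t-a_tg^t$.

Step 2 repeatedly doubles or halves the previous learning rate, starting from $\eta^{\rm init}$ when $t=0$.

Step 1 returns $y^t$ if it passes (5), and otherwise returns $z^t$ if $f(z^t)\le f(y^t)$. In the remaining case it bisects, starting from $(p,p')=(y^t,z^t)$. If the midpoint has larger loss than $p$, it replaces $p'$. Otherwise the midpoint is returned if it passes (5), and replaces $p$ if it does not.

If $g^t=0$, then $x^t$ is a minimizer. We show below that a bisection that never ends converges to a minimizer. In either case we set the current and all later gaps to zero.

**Theorem 1.** *Under Assumptions 1 and 2, the gaps $\Delta^t$ of Algorithm 1 are nonincreasing, and for every $T\ge1$*
$$\Delta^T\le\frac{32D_T^2}{T^2}\sum_{t<T}\mathcal K(\Delta^t).$$
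*Moreover, $\Delta^T\le\varepsilon$ whenever $T>128D_T^2\mathcal J$.*

*Until a point with gap at most $\varepsilon$ is queried, iteration $t$ makes $O(\log(2+t)+\log(2+R^2\mathcal J))$ oracle calls. Iteration $0$ makes at most $|\log_2(\eta^{\rm init}/R)|$ additional calls.*

**Discussion of Theorem 1.**

- **Comparison with (3).** Since $D_T\le R\le D$, we recover the form of (3) up to a constant. Since $D_T^2\le R_F^2/T$, the rate on every fixed problem is $O(1/T^2)$. The price is one auxiliary sequence and the two searches.
- **Dependence on the spectrum.** By (4), $129T_\star$ iterations suffice, and
$$T_\star\le\big\lceil\min\{R^2\mathcal J,\ R_F\sqrt{\mathcal J}\}\big\rceil.$$
It can be polynomially smaller than both terms. If $\sigma_i\le Ri^{-\alpha}$ with $0<\alpha<1/2$, then $T_\star=O_\alpha\big((R^2\mathcal J)^{1/(1+2\alpha)}\big)$ in every dimension, although $R_F$ may be arbitrarily large.
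- **A shorter warm-up.** In the Euclidean norm with $\rho>1$, the iteration count is
$$O_\rho\Big(R\sqrt{K_0/\varepsilon}+R\sqrt{K_1M}+R\sqrt{K_\rho}\,(\Delta^0)^{(\rho-1)/2}\Big).$$
Each term is the square root of its counterpart for (3). The middle term also has $\sqrt M$ in place of the factor $M$ in Lobanov's gap-dependent bound. His method, however, uses no function values.

### 3.3 Explicit Schedule without Searches

Now suppose that $f^\star$, $\mathcal K$ and a distance parameter $D$ are given, as they are for (3).

**Algorithm 2.** Set $y^0=z^0=x^0$. At step $t$, compute
$$s=\Delta(y^t),\qquad L=\mathcal K(2s),\qquad\theta=\frac{s}{s+2D^2L}.$$
Draw an independent $U\sim\operatorname{Exp}(1)$ and put $x=z^t+e^{-\theta U}(y^t-z^t)$. If $\Delta(x)\ge2s$, leave $y^t$ and $z^t$ unchanged. Otherwise put $g=\nabla f(x)$ and $z^{t+1}=z^t-(D^2/s)g$, and let $y^{t+1}$ be whichever of
$$y^t\qquad\text{and}\qquad x+\frac{\|g\|_\star}{L}\operatorname{LMO}(g)$$
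has smaller loss. Each step makes at most two oracle calls.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $D\ge D_T$ for some $T\ge1$. The first time $T_\varepsilon$ at which $\Delta(y^t)\le\varepsilon$ satisfies*
$$\mathbb E\,T_\varepsilon\le T+8M+16D^2\sum_{k<M}\frac{\mathcal K(2s_k)}{s_k}.$$

**Discussion of Theorem 2.**

- **No logarithmic overhead.** For the profile in (2), the sum is $O_\rho(\mathcal J)$. Lemma 5 gives $M^3\le8R^2\mathcal J$, and $R^2\le T_\star\bar\sigma_{T_\star}^2$ gives $R^2\mathcal J\le T_\star^2$. Thus $D=R$ yields $O_\rho(R^2\mathcal J)$ expected calls, and $D=\bar\sigma_{T_\star}$ yields $O_\rho(T_\star)$.
- **Warm-up and decay persist.** The weight decay rate $\theta$ is an increasing function of $s/\mathcal K(2s)$. For $\rho>1$ it rises and then falls, like the learning rate of Riabinin et al.

## 4 Lower Bounds

Fix a nonzero spectrum $\sigma$. We consider three geometries, each with a sufficiently large width $n$:

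- (a) $\mathbb R^{\kappa\times n}$ with the spectral norm, and any $\sigma_1\ge\dots\ge\sigma_\kappa\ge0$;
- (b) $\kappa$ layers in $\mathbb R^n$ with the maximum of their Euclidean norms, and any such $\sigma$ (the case $\kappa=1$ is Euclidean);
- (c) $\mathbb R^n$ with the $\ell_\infty$ norm, and a flat spectrum $\sigma_i=R$.

Let $\mathcal F$ be the class of functions satisfying Assumptions 1 and 2 with $x^0=0$, $f^\star=0$, $f(0)\le\Delta^0$, and spectrum bounded termwise by $\sigma$. We count the output of a method as one of its queries. Put
$$R_0=\int_0^{\Delta^0}\frac{ds}{\sqrt{s\mathcal K(s)}}.$$
By Lemma 5, an initial gap of $\Delta^0$ is possible only if $\sigma_1\ge R_0/\sqrt2$. This explains the size condition below. Let $\mathcal J_m$ be the sum of the $m$ largest terms of $\mathcal J$.

**Theorem 3.** *Let $\mathcal K$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $\mathcal K(0)>0$ and $0\le s\mathcal K'(s)\le\beta\mathcal K(s)$ for some $\beta\ge1$. There is $C=C(\beta)$ with the following property. Suppose that $\Delta^0\ge2^{15}\varepsilon$, and that integers $1\le m\le M$ and $T\ge1$ satisfy*
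$$\bar\sigma_m\ge CR_0\sqrt{\log(m+1)},\qquad CT\log(T+m)\le\bar\sigma_T^2\mathcal J_m. \tag{7}$$
*Then in each of (a)–(c), for every randomized method there is $f\in\mathcal F$ such that, with probability at least $9/10$, each of the first $T$ queries has gap greater than $\varepsilon$.*

The profile in (2) qualifies when $K_0>0$, with $\beta=\max\{1,\rho\}$.

**Corollary 4.** *Let $\mathcal K$, $\Delta^0$ and $\varepsilon$ be as in Theorem 3, and suppose that $\bar\sigma_M\ge CR_0\sqrt{\log(M+1)}$. In each of (a)–(c), the number of calls needed to reach accuracy $\varepsilon$ on $\mathcal F$ with probability $1/2$ is*
$$\Omega_\beta\Big(\frac{T_\star}{\log(T_\star+1)}\Big)\qquad\text{and}\qquad O_\beta(T_\star).$$

**Discussion of Theorem 3.**

- **When (3) is sharp.** For a flat spectrum with $\kappa$ nonzero values, $T_\star\asymp\min\{R^2\mathcal J,\sqrt{\kappa R^2\mathcal J}\}$. The count $R^2\mathcal J$ is nearly optimal as long as it is at most $\kappa$, and it can be improved beyond that point.
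- **The slow initial phase cannot be skipped.** Let $\rho>1$ and $K_0,K_\rho>0$. Then $R_0$ stays bounded as $\Delta^0\to\infty$. Taking $m=1$ and a fixed large $R$, every method needs $\widetilde\Omega\big(R\sqrt{K_\rho}(\Delta^0)^{(\rho-1)/2}\big)$ calls, even in the Euclidean norm.
- **Convex losses behave differently.** For convex Euclidean problems, $T$ normalized gradient steps of length $R/\sqrt T$ find a gap at most $\max_{\|x-x^\star\|\le R/\sqrt T}\Delta(x)$ (Nesterov, 2018, Section 3.2). Under Assumption 2, this gives $O(R^2\mathcal K(\varepsilon)/\varepsilon)$ steps regardless of $\Delta^0$. The Euclidean dependence on $\Delta^0$ therefore separates star-convex from convex losses.

## 5 Conclusion

Under gap-dependent curvature, the cost of star-convex minimization is governed by the equation $T^2\approx\mathcal J\sum_{i\le T}\sigma_i^2$. LMO steps with weight decay toward a moving anchor attain this cost. In the setting of Corollary 4, no first-order method improves on it by more than a logarithm. Our results use exact gradients. The upper bounds hold under both (2) and Assumption 2, while the lower bound is proved for Assumption 2 and wide layers.

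## References

- Alimisis, Islamov and Lucchi (2025). Why do we need warm-up? A theoretical perspective. Preprint.
- Allen-Zhu and Orecchia (2017). Linear coupling: an ultimate unification of gradient and mirror descent. arXiv:1407.1537.
- Demidovich, Chakraborty, Malinovsky, Nedić and Richtárik (2026). Distance-aware Muon: adaptive step scaling for normalized optimization. arXiv:2605.18999.
- Diakonikolas and Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
- Even et al. (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*.
- Guzmán and Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Hinder, Sidford and Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.
- Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. Preprint.
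- Lezane, Langer and Koolen (2024). Accelerated mirror descent for non-Euclidean star-convex functions. arXiv:2405.18976.
- Liu, Ge, Pan, An and Zhang (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
- Lobanov (2026). A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884.
- Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- Nesterov, Gasnikov, Guminov and Dvurechensky (2021). Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*
- Riabinin, Veprikov, Bolatov, Takáč and Beznosikov (2026). Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.
- Rudomanov, Fomin, Gasnikov and Stonyakin (2026). Descending Everest, Part I. arXiv:2610.21461.
- Vankov, Rodomanov, Nedić, Sankar and Stich (2025). Optimizing $(L_0,L_1)$-smooth functions by gradient methods. *ICLR*.
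- Wang and Wibisono (2023). Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*.
- Woodworth and Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhang and Cutkosky (2024). Random scaling and momentum for non-smooth non-convex optimization. *ICML*.

## Appendix A. Consequences of Assumption 2

**Lemma 5.** *Let Assumption 2 hold, and let $x^\star$ be a minimizer.*

*(i) Suppose that $\|e\|=1$, $\zeta=-\langle\nabla f(x),e\rangle>0$ and $L\ge\mathcal K(\Delta(x))$. Then $f(x+\eta e)\le f(x)-\zeta\eta/2$ for $0\le\eta\le\zeta/L$.*

*(ii) We have $\|\nabla f(x)\|_\star^2\le2\Delta(x)\mathcal K(\Delta(x))$. If $\Delta(x^0)=\Delta^0$, then $R_0\le\sqrt2R$.*

*(iii) We have $M^3\le4R_0^2\mathcal J$.*

*Proof.* (i) Let $\bar\eta$ be the largest number in $[0,\zeta/L]$ such that $f\le f(x)$ on $[x,x+\bar\eta e]$. On this segment $\operatorname{lip}\nabla f\le L$, so the mean value inequality gives
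$$\langle\nabla f(x+\eta e),e\rangle\le-\zeta+L\eta.$$
If $\bar\eta<\zeta/L$, this derivative is negative at $\bar\eta$, which contradicts maximality. Integrating the inequality proves the claim.

(ii) Apply (i) with $e=\operatorname{LMO}(\nabla f(x))$, $L=\mathcal K(\Delta(x))$ and $\eta=\zeta/L$, and use $f\ge f^\star$. It follows that $x\mapsto\int_{\Delta^0}^{\Delta(x)}ds/\sqrt{s\mathcal K(s)}$ has gradient of dual norm at most $\sqrt2$ wherever $\Delta>0$. Integrate along the segment from $x^0$ toward $x^\star$, up to its first zero of $\Delta$.

(iii) Put $\ell_k=\sqrt{s_k/\mathcal K(s_k)}$. Level $k$ contributes at least $\ell_k/2$ to $R_0$. Hölder's inequality gives $M^3\le(\sum_k\ell_k)^2\sum_k\ell_k^{-2}\le4R_0^2\mathcal J$. ∎

## Appendix B. The Effective Distance for Specific Optimizers

In each of the three geometries, $\|\cdot\|$ is the largest element of the spectrum and $\|\cdot\|_F$ is its Euclidean norm. Choose $w$ so that $x^\star-w$ is $x^\star-x^0$ with its spectrum clipped at $\sigma_T$. Then
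$$D_T^2\le\frac1T\sum_{i\le T}\big[\sigma_T^2+(\sigma_i-\sigma_T)^2\big]\le\bar\sigma_T^2,$$
which is (4).

## Appendix C. Building Blocks for the Lower Bound

Here and in Appendix D.3, $\lesssim$ hides constants that depend only on $\beta$. In this appendix, arguments are measured in $\ell_\infty$, gradients in $\ell_1$, and Hessians as operators from $\ell_\infty$ to $\ell_1$.

### C.1 A smooth maximum

We need a quantitative version of the classical smoothing of the maximum norm by an Orlicz norm.

**Lemma 6.** *Let $0<\delta\le1/2$ and $q\ge\max\{3,\log n\}$. There is a norm $S_\delta$ on $\mathbb R^n$, of class $C^2$ away from zero, such that for $y\ne0$*
$$\|y\|_\infty\le S_\delta(y)\le\frac{\|y\|_\infty}{1-\delta},\qquad\|\nabla S_\delta(y)\|_1\le2,\qquad\|\nabla^2S_\delta(y)\|\lesssim\frac{q}{\delta S_\delta(y)}.$$
*Also $y_j\partial_jS_\delta(y)\ge0$, and $\partial_jS_\delta(y)=0$ whenever $|y_j|\le(1-\delta)S_\delta(y)$.*

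*Proof.* Put $p_j=(|y_j|-1+\delta)_+$ and $G(y)=\|p\|_q$. Let $S_\delta$ be the norm with unit ball $\{G\le\delta\}$. This symmetric convex set lies between the cubes of radii $1-\delta$ and $1$.

By homogeneity, assume $S_\delta(y)=1$. Then $\partial_jG=\operatorname{sign}(y_j)(p_j/\delta)^{q-1}$ and $\sum_j(p_j/\delta)^q=1$. Hence
$$\langle\nabla G,y\rangle\ge\tfrac12\|\nabla G\|_1\ge\tfrac12.$$
Implicit differentiation of $G(y/S_\delta(y))=\delta$ gives
$$\nabla S_\delta=\frac{\nabla G}{\langle\nabla G,y\rangle},\qquad\nabla^2S_\delta[h,h]=\frac{\nabla^2G[\tilde h,\tilde h]}{\langle\nabla G,y\rangle},\qquad\tilde h=h-\langle\nabla S_\delta,h\rangle y.$$
The claims about the gradient follow, and $\|\tilde h\|_\infty\le3\|h\|_\infty$. By Hölder's inequality,
$$0\le\nabla^2G[\tilde h,\tilde h]\le\frac q\delta\sum_j(p_j/\delta)^{q-2}\tilde h_j^2\le\frac q\delta\,n^{2/q}\|\tilde h\|_\infty^2.$$
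Finally, $n^{2/q}\le e^2$. ∎

### C.2 A block for one loss level

Let $\mathcal K$ be as in Theorem 3. Fix $h,a,\lambda>0$, numbers $q\ge\mu\ge3$, and an integer $0\le n\le e^q$. Put
$$\bar{\mathcal K}(s)=\frac{\mathcal K(\min\{s,h\})}{\lambda^2},\qquad\ell=\sqrt{\frac{h}{\bar{\mathcal K}(h)}},$$
and assume that
$$qn\ell^2\le\mu a^2. \tag{8}$$

Let $W$ be the inverse of $s\mapsto\int_0^sds'/\sqrt{s'\bar{\mathcal K}(s')}$, extended by zero to negative arguments. Put $r=W^{-1}(h)$. Then $W$ is $C^1$, with
$$W'=\sqrt{W\bar{\mathcal K}(W)},\qquad\operatorname{lip}W'\le\beta\bar{\mathcal K}(W).$$
For $v>0$, define $\Lambda(v)=W(v)/W'(v)$. It satisfies $\Lambda(0+)=0$ and $\Lambda(r)=\ell$. Away from $r$,
$$\Lambda'=\frac12\Big(1-\frac{W\bar{\mathcal K}'(W)}{\bar{\mathcal K}(W)}\Big)\in\Big[-\frac\beta2,\frac12\Big].$$
Therefore
$$\Lambda(v)\le v/2,\qquad\Lambda(v)\le\ell+\beta|v-r|, \tag{9}$$
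and for $v\ge r$,
$$\Lambda(v)=\ell+\frac{v-r}2,\qquad W(v)=h\Big(1+\frac{v-r}{2\ell}\Big)^2. \tag{10}$$

Fix two smooth functions on $\mathbb R$. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\psi$ has compact support, is nondecreasing on $(-\infty,-1]$, and satisfies
$$0\le\psi\le20=\psi(-1),\qquad\psi'\ge-1,\qquad\psi'=-1\ \text{on }[-\tfrac12,\tfrac12].$$

The block has $n$ *chain coordinates* $\xi_1,\dots,\xi_n$ and one *ramp coordinate* $t$. With $\alpha_j=3-j/n$, define
$$\gamma=\frac\ell aS_{1/(8n)}(\alpha_1\xi_1,\dots,\alpha_n\xi_n),\qquad\phi=\frac{t-r}\gamma,$$
$$v=t+\gamma\,\chi(\gamma/\ell)\,\psi(\phi),\qquad F(\xi,t)=W(v).$$
When $n=0$ we set $\gamma=0$, and whenever $\gamma=0$ we set $v=t$. The function $v$ is $C^2$, and
$$t\le v\le t+20\gamma,\qquad\partial_tv=0\ \text{ if }\gamma\ge\ell\text{ and }|\phi|\le\tfrac12. \tag{11}$$
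So near $t=r$, the ramp is invisible until the chain coordinates have been reduced.

**Lemma 7.** *The function $F$ is nonnegative and $C^1$, with $F(0)=0$. For all $y=(\xi,t)$,*
$$\langle\nabla F(y),y\rangle\ge F(y),\qquad\|\nabla F\|_1^2\lesssim\frac{F\mathcal K(F)}{\lambda^2},\qquad\operatorname{lip}\nabla F\lesssim\frac{\mu\mathcal K(F)}{\lambda^2}. \tag{12}$$

*Proof.* **Star-convexity.** Where $v\le0$, both $F$ and $\nabla F$ vanish. Where $v>0$, we must show that $E:=\langle\nabla v,y\rangle\ge\Lambda(v)$. The radial derivatives of $t$, $\gamma$ and $\phi$ are $t$, $\gamma$ and $r/\gamma$. Thus
$$E=v+\frac{\gamma^2}\ell\chi'\psi+r\chi\psi'\ge v+r\chi\psi'.$$
If $\chi\psi'\ge0$, the claim follows from (9). Otherwise $\phi>-1$ and $\gamma>\ell/2$, and there are two cases.

- If $\chi<1/4$, then $\gamma<\ell$. Since $\ell\le r/2$ by (9), we get $v\ge t\ge r-\ell\ge r/2$. Hence $E\ge v-r/4\ge v/2\ge\Lambda(v)$.
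- If $\chi\ge1/4$, note that $\phi+\psi(\phi)/4$ is increasing and equals $4$ at $\phi=-1$. Thus $v-r=\gamma(\phi+\chi\psi)\ge4\gamma\ge2\ell$. By (10), $E\ge v-r\ge\Lambda(v)$.

**Derivative bounds.** These are immediate for $n=0$. For $n\ge1$, Lemma 6 and (8) give
$$\|\nabla\gamma\|_1\le\frac{6\ell}a\le6,\qquad\|\nabla^2\gamma\|\lesssim\frac{qn\ell^2}{a^2\gamma}\le\frac\mu\gamma.$$
As a function of $(t,\gamma)$, the correction $v-t$ has first derivatives $O(1)$ and second derivatives $O(1/\gamma)$. Hence $\|\nabla v\|_1\lesssim1$.

Outside the support of the correction, $\nabla^2v=0$. On that support, $\|\nabla^2v\|\lesssim\mu/\gamma$, $\gamma\ge\ell/2$ and $|v-r|\lesssim\gamma$. By (9), $\Lambda(v)\lesssim\gamma$ there whenever $v>0$. Since $W'=\bar{\mathcal K}(W)\Lambda$ for $v>0$ and $W'=0$ otherwise,
$$\operatorname{lip}\nabla F\le\beta\bar{\mathcal K}(F)\|\nabla v\|_1^2+W'(v)\|\nabla^2v\|\lesssim\mu\bar{\mathcal K}(F).$$
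Also $\|\nabla F\|_1^2\lesssim W'(v)^2=F\bar{\mathcal K}(F)$. It remains to use $\bar{\mathcal K}\le\mathcal K/\lambda^2$. ∎

## Appendix D. Proofs

### D.1 Proof of Theorem 1

**Learning rates.** Write $\mathcal K^t=\mathcal K(\Delta^t)$. By Lemma 5(i), inequality (6) holds for $\eta\le\|g^t\|_\star/\mathcal K^t$. It fails for $\eta>2\Delta^t/\|g^t\|_\star$, because $f\ge f^\star$. So Step 2 terminates, and
$$\frac{\|g^t\|_\star}{2\mathcal K^t}<\eta^t\le\frac{2\Delta^t}{\|g^t\|_\star}. \tag{13}$$
By construction, $\Delta^{t+1}\le\Delta(y^{t+1})\le\Delta^t$. Assumption 1 and (13) give $\eta^0\le2R$, so $\tau^t\le R/(5t)$ for $t\ge1$.

**Potential.** Fix any $w$ and put $b=\|w-x^\star\|$. Assumption 1 and (5) imply
$$\langle g^t,z^t-w\rangle\ge\Delta^t-(\tau^t+b)\|g^t\|_\star.$$
Expanding the square and using Young's inequality, we obtain
$$\|z^{t+1}-w\|_F^2\le\|z^t-w\|_F^2-2a_t\Delta^t+2a_t^2\|g^t\|_\star^2+(\tau^t+b)^2.$$
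The definition of $a_t$ and (6) give
$$2a_t^2\|g^t\|_\star^2\le A_t\big(\Delta^t-\Delta(y^{t+1})\big)\le a_t\Delta^t+A_{t-1}\Delta(y^t)-A_t\Delta(y^{t+1}).$$
Summing over $t<T$ yields
$$\|z^T-w\|_F^2+\sum_{t<T}a_t\Delta^t+A_{T-1}\Delta(y^T)\le\|x^0-w\|_F^2+\sum_{t<T}(\tau^t+b)^2. \tag{14}$$

Now let $w$ attain $D_T$. By the triangle and Cauchy–Schwarz inequalities, $R\le\sqrt{1+T}\,D_T\le\sqrt{2T}\,D_T$. By Minkowski's inequality, the right side of (14) is at most
$$\Big(\sqrt T\,D_T+\frac{\pi R}{5\sqrt6}\Big)^2\le2TD_T^2.$$
Since the gaps are nonincreasing, it follows that
$$\sum_{t<T}a_t\Delta^t\le2TD_T^2,\qquad A_{T-1}\Delta^T\le TD_T^2. \tag{15}$$

**Rate.** By (13), $a_t^2/A_t\ge1/(8\mathcal K^t)$. Hence
$$\sqrt{A_t}-\sqrt{A_{t-1}}\ge\frac{a_t}{2\sqrt{A_t}}\ge\frac1{\sqrt{32\mathcal K^t}}. \tag{16}$$
Summation and Jensen's inequality give $A_{T-1}\ge T^3/(32\sum_{t<T}\mathcal K^t)$. With (15), this proves the first claim.

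**Iteration count.** Suppose $\Delta^T>\varepsilon$. Let $n_k$ count the indices $t<T$ with $\Delta^t$ in level $k$. These indices are consecutive. By (16) and the inequality $A-A'\ge(\sqrt A-\sqrt{A'})^2$ for $A\ge A'$, their weights $a_t$ sum to at least $n_k^2/(32\mathcal K(s_k))$. So (15) gives
$$\sum_k\frac{n_k^2s_k}{\mathcal K(s_k)}\le128TD_T^2.$$
By Cauchy–Schwarz, $T^2=(\sum_kn_k)^2\le128TD_T^2\mathcal J$. This proves the second claim.

**Oracle calls.** Taking $w=x^0$ in (14) gives $\|z^t-x^\star\|\le R(1+\frac65\sqrt t)$. Assumption 1, (5) and (13) give $\eta^t\le2(\tau^t+\|z^t-x^\star\|)$. By induction, the segment $[y^t,z^t]$ lies within distance $B_t=O(R(t+1)^{3/2})$ of $x^\star$.

For $s\in(\varepsilon,\Delta^0]$ we have $\mathcal K(s)/s\le2\mathcal J$. By Assumption 1, every point $p\in[y^t,z^t]$ with gap in this range satisfies
$$\frac{\|\nabla f(p)\|_\star}{\mathcal K(\Delta(p))}\ge\frac1{2\mathcal JB_t}. \tag{17}$$
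Hence $1/(4\mathcal JB_t)\le\eta^t\le2B_t$ while $\Delta^t>\varepsilon$. Step 2 costs at most $|\log_2(\eta^t/\eta^{t-1})|+2$ calls, with $\eta^{\rm init}$ as the previous rate when $t=0$. This is within the claimed bound.

Throughout the bisection, $p$ fails (5), $f(p)\le f(y^t)$, $f(p')>f(p)$, and $p'\in[p,z^t]$. Since $p$ fails (5), the loss decreases from $p$ toward $z^t$ with slope greater than $\tau^t\|\nabla f(p)\|_\star/(2B_t)$. As $f(p')>f(p)$, Lemma 5(i) and (17) imply
$$\|p'-p\|>\frac{\tau^t}{4\mathcal JB_t^2}\qquad\text{while }\Delta(p)>\varepsilon.$$
The initial length is at most $2B_t$, and $\tau^t\ge1/(40t\mathcal JR)$. This bounds the number of halvings as claimed. The argument applies to every $\varepsilon>0$, so an infinite bisection converges to a point of gap zero. ∎

### D.2 Proof of Theorem 2

Let $w$ attain $D_T$, so that $\|w-x^\star\|\le D$ and $\|w-x^0\|_F^2\le TD^2$. Put $V_t=\|z^t-w\|_F^2$. Condition on the past at a step $t<T_\varepsilon$. Write $a=D^2/s$ and $s^+=\Delta(y^{t+1})$, and note that $1/\theta=1+2aL$.

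Define the Lipschitz function
$$H(u)=\min\big\{\Delta\big(z^t+e^{-\theta u}(y^t-z^t)\big),\,2s\big\},\qquad u\ge0.$$
Integration by parts gives $\mathbb E[H(U)-H'(U)]=H(0)=s$. We claim that almost surely
$$V_{t+1}-V_t\le\frac{2a}\theta\big(H(U)-H'(U)-s^+\big)-2as^++D^2. \tag{18}$$

If $\Delta(x)\ge2s$, then $H(U)=2s$, $s^+=s$, and almost surely $H'(U)=0$. The left side of (18) is zero and the right side is nonnegative.

Otherwise $H(U)=\Delta(x)$ and $H'(U)=\theta\langle g,z^t-x\rangle$. As in Appendix D.1,
$$V_{t+1}-V_t\le-\frac{2a}\theta H'(U)-2aH(U)+2a^2\|g\|_\star^2+D^2.$$
Lemma 5(i) gives $\|g\|_\star^2\le2L(H(U)-s^+)$. Now (18) follows from $H(U)\ge s^+$ and $4a^2L\le2a/\theta$.

Taking conditional expectations in (18) and using $as=D^2$, we get
$$D^2\le\mathbb E[V_t-V_{t+1}]+(4a+4a^2L)\,\mathbb E[s-s^+].$$
Along any run, the decreases $s-s^+$ over steps that start in level $k$ sum to at most $s_k$. At those steps, $a\le2D^2/s_k$ and $L\le\mathcal K(2s_k)$. Summing over $t<\min\{T_\varepsilon,N\}$ therefore gives
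$$D^2\,\mathbb E\min\{T_\varepsilon,N\}\le TD^2+\sum_{k<M}\Big(8D^2+\frac{16D^4\mathcal K(2s_k)}{s_k}\Big).$$
Let $N\to\infty$. ∎

### D.3 Proof of Theorem 3

**Step 1: levels and blocks.** Among the $m$ indices that define $\mathcal J_m$, keep the residue class modulo $29$ with the largest contribution. Project the corresponding values $s_k$ onto $[2\varepsilon,2^{-14}\Delta^0]$. Each value falls by a factor of at most $2^{14}$ or rises by a factor of at most $2$. By the growth condition on $\mathcal K$, we obtain $h_1>\dots>h_{m'}$, with $m'\le m$, such that
$$h_{k+1}\le2^{-14}h_k,\qquad\sum_k\frac{\mathcal K(h_k)}{h_k}\gtrsim\mathcal J_m.$$

For a constant $C_1(\beta)$ chosen in Step 3, set
$$\mu=3+\log(m+1),\qquad q=3+\log(T+m),\qquad\lambda^2=C_1\mu,\qquad a=\bar\sigma_T/2.$$
If $C$ is large relative to $C_1$, then (7) gives $\sum_ka^2\mathcal K(h_k)/(C_1qh_k)\ge T$. Round these terms down, and reduce them further if necessary. This yields integers $n_k$ with
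$$0\le n_k\le\frac{a^2\mathcal K(h_k)}{C_1qh_k},\qquad\sum_kn_k\le T\le N:=\sum_k(n_k+1).$$

Condition (8) holds for each pair $(h_k,n_k)$. Let $F_k$ be the corresponding block, with parameters $r_k$ and $\ell_k$. By (7), $r_k\le\lambda R_0\le\bar\sigma_m/2$.

Number all $N$ coordinates block by block. Within a block, list the chain coordinates in order and the ramp last. Put $c_j=a$ for each chain coordinate, and $c_j=r_k$ for the ramp of block $k$.

**Step 2: embedding.** In geometries (a) and (b), call each row or layer a row. For every $p\ge1$,
$$\sum_{i\le p}\big\lfloor2\sigma_i^2/\bar\sigma_p^2\big\rfloor\ge p.$$
So $p$ numbers in $[0,\bar\sigma_p/2]$ can be distributed among the rows in such a way that the squares assigned to row $i$ sum to at most $\sigma_i^2/2$. Apply this with $p=T$ to the chain values $c_j$, and with $p=m$ to the ramp values.

Take $N$ disjoint groups of $d$ columns. Let $P_jx\in\mathbb R^d$ consist of the entries of $x$ in group $j$ and in the row assigned to $j$. In geometry (c), let $P_jx$ be $d^{-1/2}$ times the $j$-th group of $d$ entries. In all cases, $\|P_jx\|_2\le\|x\|$.

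Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define $x^\star$ by $P_jx^\star=c_ju_j$, with zeros elsewhere. In (a) and (b), its rows have disjoint supports and row $i$ has norm at most $\sigma_i$. In (c), its entries have absolute value at most $R$. So its spectrum is bounded by $\sigma$.

Define
$$\xi_j(x)=c_j-\langle u_j,P_jx\rangle,\qquad\nu(x)=\Big(\sum_j\|P_jx\|_2^2\Big)^{1/2},\qquad F_0(x)=\frac{\mathcal K(0)}{2N\lambda^2}\big(\nu(x)-\|c\|_2\big)_+^2.$$
Evaluate each block at its coordinates of $\xi(x)$, and set
$$f=S_{1/2}(F_0,F_1,\dots,F_{m'}),$$
where Lemma 6 is used with exponent $\mu$.

**Step 3: membership in $\mathcal F$.** The map $\xi$ is linear in $x-x^\star$ and is $1$-Lipschitz into $\ell_\infty^N$. So each block satisfies (12) on $\mathcal X$, with center $x^\star$. The same holds for $F_0$, which is convex, nonnegative, zero at $x^\star$ and $\mathcal K(0)/\lambda^2$-smooth.

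Where $f>0$, the partial derivatives $\partial_kS_{1/2}$ are nonnegative, and Euler's identity gives
$$\langle\nabla f,x-x^\star\rangle\ge\sum_k(\partial_kS_{1/2})F_k=f.$$
Since $F_k\le f$, Lemma 6 and (12) also give
$$\operatorname{lip}\nabla f\lesssim\max_k\operatorname{lip}\nabla F_k+\frac\mu f\max_k\|\nabla F_k\|_\star^2\lesssim\frac{\mathcal K(f)}{C_1}.$$

At a zero of $f$, all $F_k$ and $\nabla F_k$ vanish. The bounds $f\le2\max_kF_k$ and $\|\nabla f\|_\star\le2\max_k\|\nabla F_k\|_\star$ show that $f$ is $C^1$ there and satisfies the same final estimate. Choose $C_1$ so that Assumption 2 holds.

If all coordinates of block $k$ are sufficiently close to their values $c_j$, then $\gamma\le4\ell_k$ and $v\le r_k+81\ell_k$. By (10),
$$F_k\le2^{11}h_k. \tag{19}$$
In particular $f(0)\le2^{12}h_1\le\Delta^0$, so $f\in\mathcal F$.

**Step 4: each query reveals at most one direction.** Let $f_i$ be obtained from $f$ by replacing $\xi_j(x)$ with $c_j$ for all $j>i$. It depends only on $u_1,\dots,u_i$. We show that there is $\omega>0$, independent of $d$ and of the $u_j$, such that $f=f_i>\varepsilon$ on the open set
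$$\mathcal U_i=\{x:\ |\xi_j(x)-c_j|<\omega(1+\nu(x))\text{ for all }j\ge i\}.$$

Fix the value $\nu=\nu(x)$, and hence $F_0$, and regard $f$ as a function of $\xi$. It suffices to show that $f>\varepsilon$ and $\partial f/\partial\xi_j=0$ for $j>i$, at every $\xi$ that satisfies the displayed inequalities. Indeed, these inequalities persist as the coordinates $j>i$ move linearly to $c_j$. Call block $k$ *active* if $\partial_kS_{1/2}\ne0$.

*Large $\nu$.* There are $\nu_0,c'>0$, independent of $d$ and $\omega$, with the following property for $\nu\ge\nu_0$. We have $F_0>\varepsilon$, and every active block has $v\ge c'\nu$. This holds because an active block has $F_k>F_0/2$, while each $W$ grows at most quadratically.

By increasing $\nu_0$ and then taking $\omega$ small, we can make all $r_k$, all $\ell_k$ and all $|\xi_j|$ with $j\ge i$ smaller than any prescribed multiple of $\nu$. Consider an active block that contains an index $j>i$. Its ramp also has index greater than $i$, so (11) forces $\gamma\ge c'\nu/40$. Then $\gamma\ge\ell_k$ and $|\phi|\le1/2$, so the derivative in the ramp vanishes. Its chain coordinates with index greater than $i$ satisfy $3|\xi_j|\le a\gamma/(2\ell_k)$, so their derivatives vanish by Lemma 6.

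*Bounded $\nu$.* With $\nu_0$ now fixed, let $\nu\le\nu_0$. By decreasing $\omega$, we can make all $\xi_j$ with $j\ge i$ arbitrarily close to $c_j$. Let block $k$ contain the index $i$. Its ramp is close to $r_k$, so $v\ge t$ gives
$$f\ge F_k>h_k/2\ge\varepsilon.$$
By (19), every later block has value at most $h_k/8$ and is inactive. If $i$ is the ramp of block $k$, we are done.

Otherwise $i$ is a chain coordinate. Each later weight in its block is at most $1-1/(3n_k)$ times the weight of coordinate $i$. The smoothing parameter is $1/(8n_k)$, so Lemma 6 shows that the later chain coordinates have zero derivative. Coordinate $i$ has weight at least $2$ and is close to $a$, so $\gamma\ge\ell_k$. Since the ramp is close to $r_k$, also $|\phi|\le1/2$. By (11), the ramp has zero derivative too.

**Step 5: probability.** Fix the random seed of the method. Run it with the $i$-th query answered by $f_i$, and call the resulting queries $\hat x^1,\dots,\hat x^T$. The point $\hat x^i$ depends only on $u_1,\dots,u_{i-1}$. For $j\ge i$, Hoeffding's inequality gives
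$$\mathbb P\big\{|\langle u_j,P_j\hat x^i\rangle|\ge\omega(1+\nu(\hat x^i))\big\}\le2e^{-\omega^2d/2}.$$
Choose $d$ so that $2N^2e^{-\omega^2d/2}\le1/10$. With probability at least $9/10$, we have $\hat x^i\in\mathcal U_i$ for every $i\le T$. On this event, Step 4 and induction show that the run coincides with the run on $f$, and that all its gaps exceed $\varepsilon$. Averaging over the seed and fixing a suitable choice of $(u_j)$ completes the proof. ∎

### D.4 Proof of Corollary 4

The size condition implies $R_0\le\sigma_1$. By Lemma 5(iii),
$$M^3\le4\sigma_1^2\mathcal J\le4T_\star\bar\sigma_{T_\star}^2\mathcal J\le4T_\star^2,$$
so $M\le2T_\star$.

The proof of Theorem 2 uses $\Delta^0$ only as an upper bound on the initial gap. Apply it with $T=T_\star$ and $D=\bar\sigma_{T_\star}$, and use $\mathcal K(2s)\le2^\beta\mathcal K(s)$. Markov's inequality gives the upper bound.

For $1\le T<T_\star$, monotonicity of $\bar\sigma_T$ and minimality of $T_\star$ give
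$$\bar\sigma_T^2\mathcal J>T_\star-1\ge T_\star/2.$$
So (7) holds with $m=M$ for every $1\le T\le c(\beta)T_\star/\log(T_\star+1)$, provided $c(\beta)$ is small enough. Theorem 3 gives the lower bound. ∎
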